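# Annealed Temporal Difference Learning Is Optimal on Every Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal difference learning follows a splitting of the gradient of a quadratic built from the Dirichlet seminorm. We determine how small this quadratic can be made from one trajectory of a finite irreducible Markov chain. The method is to anneal the trace parameter from $\lambda=1$ to $\lambda=0$, halving the lookahead in each round. With any function approximator, this schedule passes on regression errors with no polynomial factor in the horizon $1/(1-\gamma)$. In the tabular case it gives a model-free algorithm, with linear memory and constant amortized work per transition, whose error matches the local minimax bound, constant included, for every chain and discount factor. The guarantee holds once the trajectory is longer than the maximal hitting time times a polylogarithmic factor, and a hitting time is necessary on every chain. On an explicit $n$-state example, phased TD($\lambda$) needs $\Omega(n^{3/2})$ samples for every constant $\lambda$ and $O(n\log^3 n)$ samples with annealing.

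## 1 Introduction

Policy evaluation is the problem of estimating the value function of a fixed policy from observed transitions. Its standard solution is temporal difference (TD) learning (Sutton, 1988). For a chain with $n$ states, TD stores $O(n)$ numbers, while fitting a model of the chain may take $n^2$. A basic question is how much data this economy costs, especially when the horizon $H=1/(1-\gamma)$ is long and the chain mixes slowly.

Tsitsiklis and Van Roy (1997) proved convergence of TD with linear function approximation, and Bhandari et al. (2018) gave finite-time bounds. Ollivier (2018) showed that on reversible chains TD is gradient descent on a quadratic involving the Dirichlet seminorm, and that this seminorm controls the bias of policy gradients. Liu and Olshevsky (2021) showed that on every chain TD follows a *splitting* of the gradient of such a quadratic. They deduced an $\widetilde O(1/\sqrt T)$ bound with no explicit factor of $H$, and asked what dependence on the transition matrix $P$ is optimal. Their bound contains the mixing time and the norm of the solution, and the latter generally grows like $H$. Lee and Orabona (2025) removed their projection step, with the same rate and a similar dependence on this norm.

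Another line of work seeks the best error for each instance. Batch TD, which solves the fitted model, is asymptotically efficient, and Cheikhi and Russo (2023) describe its asymptotic advantage for value differences. Khamaru et al. (2021), Li et al. (2023) and Mou et al. (2024) obtain instance-optimal leading terms with stochastic approximation. In the tabular case, the sample sizes that they require grow polynomially with $H$. Li et al. (2023) also prove that methods built from one-step temporal differences need $\Omega(H)$ iterations in the worst case. Peng (2026) proves a near-minimax sup-norm bound of $\widetilde O(H^3/(\pi_{\min}\varepsilon^2))$ samples plus a hitting time. None of these finite-sample bounds gives the optimal error when the trajectory is shorter than the horizon.

In this paper we answer the question of Liu and Olshevsky for their quadratic in the tabular case. Let $\sigma^2(s)$ be the variance of the true TD error at state $s$, and let $\pi$ be the stationary distribution. Apart from the mean of the value function, the optimal error after $T$ transitions is
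$$\frac1T\sum_s\sigma^2(s)\sum_{t\ge0}\gamma^t\big(P^t(s,s)-\pi_s\big).$$
A TD method attains it to within a factor $1+o(1)$ as soon as $T$ exceeds the maximal hitting time by a polylogarithmic factor. This threshold involves neither the horizon nor a spectral gap. On some slowly mixing chains it amounts to polylogarithmically many visits per state.

The main tool is a decreasing schedule for $\lambda$. Such schedules were proposed by Kearns and Singh (2000) on the basis of sup-norm bounds, and are used in practice (Schwarzer et al., 2023). We show that, in the norm given by gradient splitting, they act like a multigrid method. Dyadic time scales and symmetrized norms also appear in solvers for explicitly given Laplacians (Peng and Spielman, 2014; Cohen et al., 2017). Our outer loop uses residual correction, an idea found in sequential Monte Carlo (Halton, 1962) and in variance-reduced TD.

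## 2 Preliminaries

This section fixes notation. The letters $C$ and $c$ denote positive absolute constants whose values may change from line to line.

### 2.1 Markov Decision Processes

We fix a policy in a finite MDP with $n\ge2$ states and discount factor $\gamma\in(0,1)$. Given the past, the pair $(r_t,s_{t+1})$ has a finitely supported law that depends only on $s_t$. Let $P$ be the transition matrix and $R$ the vector of expected rewards. With $L=I-\gamma P$, the value function is $V=L^{-1}R$.

**Assumption 1.** *$P$ is irreducible.*

The chain may be periodic and non-reversible. Its stationary distribution is the row vector $\pi$. We write
$$\langle x,y\rangle=\sum_s\pi_sx(s)y(s),\qquad \|x\|^2=\langle x,x\rangle,\qquad x^\circ=x-(\pi x)\mathbf 1 .$$
Matrix norms are the induced ones, so $\|P\|=1$. The true TD errors $\xi_t=r_t+\gamma V(s_{t+1})-V(s_t)$ are martingale differences. We set $\sigma^2(s)=E[\xi_t^2\mid s_t=s]$ and $\bar\sigma^2=\sum_s\pi_s\sigma^2(s)$.

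### 2.2 Gradient splitting and eligibility traces

Let $\|x\|_{\rm Dir}^2=\frac12\sum_{s,s'}\pi_sP(s,s')(x(s')-x(s))^2$. As a function of the error $x$, the quadratic whose gradient is split by TD(0) is
$$f(x)=(1-\gamma)\|x\|^2+\gamma\|x\|_{\rm Dir}^2=\langle x,Lx\rangle .$$
Policy improvement ignores additive constants, so we also use $f_0(x)=f(x^\circ)$. Note that $f(x)=f_0(x)+(1-\gamma)(\pi x)^2$. The identity $2f(x)=\|Lx\|^2+\|x\|^2-\|\gamma Px\|^2$ gives
$$\|Lx\|^2\le2f(x),\qquad \|x\|^2-\|\gamma Px\|^2\le 2f(x),\qquad \sum_s\pi_s{\rm Var}_s\big(\gamma x(s_1)\big)\le2f_0(x),\tag{1}$$
where the subscript $s$ means that $s_0=s$.

For $\lambda\in[0,1]$, put $\beta=\gamma\lambda$ and call $\ell=1/(1-\beta)\in[1,H]$ the *lookahead*. The $\lambda$-return of an estimate $U$ is
$$Y=U(s_0)+\sum_{t\ge0}\beta^t\big(r_t+\gamma U(s_{t+1})-U(s_t)\big).$$
Its conditional mean given $s_0$ is $\mathcal T_\lambda U=U+(I-\beta P)^{-1}(R-LU)$. Therefore $\mathcal T_\lambda U-V=M_\lambda(U-V)$, where
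$$M_\lambda=I-(I-\beta P)^{-1}L=(\gamma-\beta)P(I-\beta P)^{-1},\qquad\|M_\lambda\|\le1.\tag{2}$$
The quadratic that Liu and Olshevsky (2021, Theorem 2) associate with TD($\lambda$) is $f^{(\lambda)}(x)=\langle x,(I-M_\lambda)x\rangle$. Its square root is a seminorm, and $f^{(0)}=f$.

### 2.3 Markov Chain Observation Model

Unless stated otherwise, the data are $T$ consecutive transitions from an arbitrary initial state. The maximal hitting time is
$$\tau=\max_{x,y}E_x\big[\min\{t\ge1:s_t=y\}\big].$$
Mean return times are $1/\pi_y$, so $\tau\ge1/\pi_y$ for all $y$ and $\tau\ge n$.

Define $Z_\beta=\sum_{t\ge0}\beta^t(P^t-\mathbf 1\pi)$ and $Z=Z_\gamma$, so that $Zx=L^{-1}x^\circ$. The quantity that governs the error is
$$\mathcal K=\sum_s\sigma^2(s)\,Z(s,s).$$
It is a weighted form of Kemeny's constant, which is the limit of $\sum_sZ(s,s)$ as $\gamma\to1$. Lemma 1 in Appendix A shows that $|Z(x,y)|\le\tau\pi_y$. Hence $\mathcal K\le\tau\bar\sigma^2$, and $\mathcal K$, $\bar\sigma^2$ and $f_0(V)$ all stay bounded as $\gamma\to1$.

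## 3 Main result: annealing the trace parameter

A long lookahead removes slowly varying errors, but its targets are noisy. A short lookahead adds little noise, but hardly affects slowly varying errors. We use all lookaheads in decreasing order, so that each round smooths the noise of the round before.

### 3.1 Annealing and gradient splitting

**Definition 1.** Let $J=\lceil\log_2H\rceil$, and let $\lambda_j$ be the trace parameter with lookahead $\ell_j=\min\{2^j,H\}$. An *annealed cycle* from $U_{J+1}$ is a sequence
$$U_j=\mathcal T_{\lambda_j}U_{j+1}+\eta_j,\qquad j=J,J-1,\dots,0 .$$

Thus $\lambda_J=1$ and $\lambda_0=0$. The vector $\eta_j$ is the error made in fitting the returns of round $j$, by any method.

**Theorem 1.** *(a) Every annealed cycle satisfies*
$$\sqrt{f(U_0-V)}\le2\sum_{j=0}^J\frac{\|\eta_j\|}{\sqrt{\ell_j}} .$$
*(b) Let $U_{J+1}$ be fixed. Suppose that $\nu,\zeta\ge0$, that $0\le\alpha\le1/(4J)$, and that for every $j$,*
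$$E\|\eta_j\|^2\le\alpha^2\Big(\ell_j\nu^2+Ef^{(\lambda_j)}(U_{j+1}-V)\Big)+\zeta^2.\tag{3}$$
*Then*
$$\sqrt{Ef(U_0-V)}\le4(J+1)\alpha\nu+4\alpha\sqrt{f(U_{J+1}-V)}+14\zeta .$$

*Proof.* By (2), $LM_\lambda=(\gamma-\beta)P(I-M_\lambda)$. Since $\gamma-\beta\le1/\ell$ and $\|(I-\beta P)^{-1}\|\le\ell$,
$$\|LM_\lambda\|\le\frac2\ell,\qquad f^{(\lambda)}(x)\le\ell\,\|x\|\,\|Lx\|,\qquad f^{(\lambda)}(x)\le2\|x\|^2.\tag{4}$$
Write $e_j=U_j-V$ and $M_j=M_{\lambda_j}$. Since $M_J=0$, we have $e_j=\sum_{i\ge j}x_{j,i}$, where $x_{j,i}=M_j\cdots M_{i-1}\eta_i$ and $x_{j,j}=\eta_j$.

All these matrices commute with $L$. For $i>j$ we therefore have $\|x_{j,i}\|\le\|\eta_i\|$ and $\|Lx_{j,i}\|\le2\|\eta_i\|/\ell_{i-1}\le4\|\eta_i\|/\ell_i$. By (4), for every $\lambda$ with lookahead $\ell$,
$$f^{(\lambda)}(x_{j,i})/\ell\le4\|\eta_i\|^2/\ell_i\qquad(i>j).\tag{5}$$
Part (a) follows from (5) with $\lambda=0$ and $j=0$, the bound $f(\eta_0)\le2\|\eta_0\|^2$, and the triangle inequality.

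For (b), let $j<J$. The last inequality in (4) gives $f^{(\lambda_j)}(\eta_{j+1})/\ell_j\le4\|\eta_{j+1}\|^2/\ell_{j+1}$. Applying (5) to the other terms of $e_{j+1}$, we get
$$\sqrt{f^{(\lambda_j)}(e_{j+1})/\ell_j}\le2\sum_{i>j}\|\eta_i\|/\sqrt{\ell_i}.$$
For $j=J$ we have instead $f^{(1)}(e_{J+1})/\ell_J=(1-\gamma)\|e_{J+1}\|^2\le f(e_{J+1})$.

Let $A=\sum_j(E\|\eta_j\|^2/\ell_j)^{1/2}$, which is finite by induction on (3). Divide (3) by $\ell_j$, take square roots, apply Minkowski's inequality and sum over $j$. Since $\sum_j\ell_j^{-1/2}\le3.5$,
$$A\le(J+1)\alpha\nu+\alpha\sqrt{f(e_{J+1})}+2J\alpha A+3.5\,\zeta .$$
The term $2J\alpha A$ is at most $A/2$, and part (a) gives $\sqrt{Ef(e_0)}\le2A$. ∎

Condition (3) is what regression naturally provides. By Lemma 2 in Appendix A, the mean square of the target $Y-U(s_0)$ is at most $4(\ell\bar\sigma^2+f^{(\lambda)}(U-V))$. *The noise of a round grows like $\sqrt\ell$, and the later rounds divide it by $\sqrt\ell$.*

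### 3.2 An optimal algorithm for a single trajectory

We now turn to the tabular case. The trajectory may be much shorter than $H$, so we run the cycle with a smaller discount factor and use it as an approximate inverse of $L$.

The inputs are $T$, $\gamma$ and $\epsilon\in(0,1/20]$. For a small absolute constant $c_0$, set
$$q=\lceil\log_2T\rceil,\qquad m=\lfloor c_0\epsilon T/q^2\rfloor,\qquad\Lambda=\lfloor c_0m/q^2\rfloor,\qquad\gamma'=\min\{\gamma,1-1/\Lambda\}.$$
Each operation below consumes the next unused part of the trajectory. Given an estimate $\hat\pi$ of $\pi$, a *pass of size $k$* marks the next $N_s=\lceil k\hat\pi_s\rceil$ visits to each state $s$. It computes a target for each marked visit and returns the average target of each state.

We use a finite version of the $\lambda$-return. After each transition, an independent coin signals a stop with probability $1/\ell$. Suppose that the first stop after time $t$ comes at time $t+d$. For a reward vector $b$ and discount factor $\gamma'$, the *stopped return* is
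$$Y=\sum_{i=0}^{d-1}b(s_{t+i})+\omega\,U(s_{t+d}),\qquad\omega=1-\ell(1-\gamma').\tag{6}$$

> **Algorithm 1: Annealed TD**
>
> **Solve**$(b)$. Run an annealed cycle from $0$ for the reward $b(s_t)$ and discount factor $\gamma'$. Each round is a pass of size $m$ with targets (6). Return the last iterate.
>
> **Refine**$(r)$. Start from $U=0$, repeat the following $16q$ times, and return $U$.
> - Let $b$ be the result of a pass of size $m$ with targets $r_t+\gamma U(s_{t+1})-U(s_t)$.
> - Wait a number of steps uniform on $\{0,\dots,\Lambda-1\}$. Let $\bar b$ be the average of $b(s_t)$ over the next $\Lambda$ steps.
> - Set $U\leftarrow U+{\rm Solve}(b-\bar b\mathbf 1)$.
>
> **Main routine.**
> 1. Let $\hat\pi$ be the empirical distribution of the first $\lceil\epsilon T\rceil$ states.
> 2. Let $U$ be the result of Refine on the observed rewards.
> 3. Let $b$ be the result of a pass of size $(1-8\epsilon)T$ with targets $r_t+\gamma U(s_{t+1})-U(s_t)$.
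> 4. Add to $U$ the result of Refine on the rewards $b(s_t)$.
> 5. Let $T'$ be the first time $t\ge(1-\epsilon)T$ with $s_t=s_0$. Output $\hat V=U+\frac1{T'}\sum_{t<T'}\big(Hr_t-U(s_t)\big)\mathbf 1$.
>
> If some $\hat\pi_s$ is zero or the $T$ transitions run out, output $0$.

The algorithm stores $O(n)$ numbers and does $O(1)$ amortized work per transition. To compute (6), it keeps a running sum of rewards. For each state marked since the last stop, it keeps the number of marks and the total of the running sums at those marks. These states are settled at the next stop. Step 5 needs only the visit counts and the total reward.

**Theorem 2.** *Suppose that Assumption 1 holds and that $T\ge2$ satisfies*
$$T\ge C\,\tau\,(\log T/\epsilon)^4.$$
*For every $\gamma\in(0,1)$ and every initial state, there is an event $\mathcal G$ of probability at least $1-T^{-10}$ such that the output of Algorithm 1 satisfies*
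$$E\big[f_0(\hat V-V)\mathbb 1_{\mathcal G}\big]\le(1+C\epsilon)\frac{\mathcal K}T+\frac{f_0(V)}{T^{10}},$$
$$E\big[f(\hat V-V)\mathbb 1_{\mathcal G}\big]\le(1+C\epsilon)\frac{\mathcal K+H\bar\sigma^2}T+\frac{f_0(V)}{T^{10}} .$$

Taking $\epsilon$ of order $1/\log T$ makes the leading factor $1+o(1)$, with no knowledge of the chain.

Both the leading terms and the threshold are optimal on every chain. To state this, fix an instance and $h\in\mathbb R^n$. For large $T$, define a nearby instance by multiplying the law of $(r_t,s_{t+1})$ at each state $s$ by $1+h_s\xi_t/\sqrt T$. Let $V_h$ and $E_h$ be its value function and expectation.

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(a) For every instance and every sequence of estimators $\hat V_T$,*
$$\sup_{B>0}\ \sup_{S\subset\mathbb R^n\ \rm finite}\ \liminf_{T\to\infty}\ \max_{h\in S}E_h\min\{B,\;Tf_0(\hat V_T-V_h)\}\ \ge\ \mathcal K .$$
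*The same holds with $f$ and $\mathcal K+H\bar\sigma^2$ in place of $f_0$ and $\mathcal K$.*

*(b) For every $P$ and $\gamma$, there are an initial state and two reward functions, both with $\mathcal K=0$, with the following property. If $T\le(\tau-1)/2$, then any estimator has, for one of the two rewards, $f_0(\hat V-V)>f_0(V)/5$ with probability at least $1/4$.*

Part (a) is an application of classical local minimax theory. Its loss is truncated, so discarding an event of vanishing probability, as Theorem 2 does, cannot evade it. The two theorems are proved in Appendices B and C.

## 4 Consequences

### 4.1 Linear function approximation

Theorem 1 is not restricted to tables. Let $V_\theta(s)=\theta^T\phi(s)$, where the features are orthonormal under $\pi$ and $\|\phi(s)\|_2^2\le\kappa$. In round $j$, draw $N$ independent $\lambda_j$-returns $Y^{(i)}$ from starting states $s^{(i)}\sim\pi$, and take one mini-batch TD step:
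$$\theta\leftarrow\theta+\frac1N\sum_{i=1}^N\big(Y^{(i)}-V_\theta(s^{(i)})\big)\phi(s^{(i)}).$$

**Corollary 1.** *Let $N\ge64\kappa J^2$. Suppose that in every round the mean squared distance from $\mathcal T_{\lambda_j}U_{j+1}$ to the span of the features is at most $\zeta^2$. Then*
$$Ef(U_0-V)\le C\Big(\frac{\kappa J^2\bar\sigma^2}N+\frac\kappa Nf(U_{J+1}-V)+\zeta^2\Big).$$

*Proof.* The conditional mean of $U_j$ is the orthogonal projection of $\mathcal T_{\lambda_j}U_{j+1}$ onto the span. The mean squared deviation of $U_j$ from it is at most $(\kappa/N)E(Y-U_{j+1}(s_0))^2$. By Lemma 2(a), condition (3) holds with $\alpha^2=4\kappa/N$ and $\nu=\bar\sigma$. ∎

The number of updates is logarithmic in $H$, and the approximation error $\zeta$ carries no horizon factor. We have $\zeta=0$ when the span contains $R$ and is invariant under $P$. Note that $N$ counts returns, and that a return of round $j$ has effective length $\ell_j$.

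### 4.2 Dependence on the spectral gap

Liu and Olshevsky convert Dirichlet error into error in $\|\cdot\|$ at the price of a factor $\min\{H,r(P)/\gamma\}$ in the leading term. Here $r(P)$ is the inverse spectral gap of the additive reversibilization of $P$, that is, the least constant with $\|x^\circ\|^2\le r(P)\|x\|_{\rm Dir}^2$. For Algorithm 1, this factor multiplies only a term of order $\widetilde O(1/T^2)$.

**Corollary 2.** *Under the conditions of Theorem 2,*
$$E\big[\|(\hat V-V)^\circ\|^2\mathbb 1_{\mathcal G}\big]\le\frac{1+C\epsilon}T\sum_s\frac{\sigma^2(s)}{\pi_s}\|Z(\cdot,s)\|^2+\min\Big\{H,\frac{r(P)}\gamma\Big\}\Big(\frac{C\tau\mathcal K\log^4T}{\epsilon^3T^2}+\frac{f_0(V)}{T^{10}}\Big).$$

The proof is in Appendix B. The sum in the leading term is again the local minimax constant (Appendix C), and the whole bound stays finite as $\gamma\to1$.

### 4.3 A constant trace parameter is not enough

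*Phased TD* (Kearns and Singh, 2000) updates all states together, once per phase. We consider the following version. Starting from $U^0=0$, phase $i$ sets $U^i=U^{i-1}+a_i(\bar Y^i-U^{i-1})$. Here $a_i\in[0,1]$, and $\bar Y^i(s)$ averages the $\lambda$-returns of the first $N_i\ge1$ visits to $s$ on a fresh trajectory. The output is a convex combination of the iterates. All parameters are deterministic and may be tuned to the instance. We charge only for the marked visits, so the cost is $T=n\sum_iN_i$.

Take the state space $\{\pm1\}\times\{1,\dots,k\}$, with $k\ge16$ and $\gamma=1-8/k$. At each step the sign flips with probability $1/k$ and the second coordinate is redrawn uniformly. The reward is the current sign plus $\sqrt k\,g_t$, where the $g_t$ are independent uniform signs.

**Proposition 1.** *On this instance, phased TD with any constant $\lambda$ needs $T\ge k^{3/2}/2$ to achieve $Ef_0(\hat V-V)\le f_0(V)/4$. For $\lambda\in\{0,1\}$ it needs $T\ge k^2/10$. With the schedule of Definition 1 and unit step-sizes, $T=O(k\log^3k)$ suffices.*

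The proof is in Appendix D. Here $\tau\le3k$ and $\mathcal K\le6k^2$, so Algorithm 1 reaches the same accuracy from a single trajectory of length $O(k\log^4k)$.

## 5 Conclusion

In the norm given by gradient splitting, a round of TD($\lambda$) with lookahead $\ell$ damps earlier errors by a factor of order $\sqrt\ell$. This offsets the noise of a return with twice that lookahead. Halving the lookahead therefore removes all polynomial dependence on the horizon from the propagation of errors. In the tabular case, the optimal error is a weighted Kemeny constant divided by $T$, and a model-free method reaches it after $\widetilde O(\tau)$ transitions.

Several questions remain. The thresholds in Theorems 2 and 3 differ by a factor of order $(\log T/\epsilon)^4$. We have not determined the optimal threshold for the norm in Corollary 2. Finally, Corollary 1 uses independent returns and requires the features to approximate each backup. A single-trajectory analogue of Theorem 2 for general features is open.

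## Appendix A. Hitting times and returns

We first collect some standard facts about hitting times.

**Lemma 1.** *Let $x,y$ be states, $k\ge1$ and $\beta\in[0,1)$.*

*(a) We have $|\sum_{t<k}(P^t(x,y)-\pi_y)|\le\tau\pi_y$ and $|Z_\beta(x,y)|\le\tau\pi_y$. In particular $\|Z_\beta\|\le\tau$.*

*(b) If $\gamma'\le\gamma$, then $0\le Z_{\gamma'}(y,y)\le\big(1+2(\gamma-\gamma')\tau\big)Z_\gamma(y,y)$.*

*(c) For $\delta\in(0,1]$ and any initial state, the number of visits to $y$ in the first $k$ steps lies in $(1\pm\delta)k\pi_y$, except with probability $Ce^{-c\delta^2k/\tau}$.*

*Proof.* (a) Let $u(x)=E_x\min\{t\ge0:s_t=y\}\in[0,\tau]$. Conditioning on the first step gives $Pu-u=\mathbf 1_y/\pi_y-\mathbf 1$. Hence
$$\sum_{t<k}\big(P^t(x,y)/\pi_y-1\big)=P^ku(x)-u(x)\in[-\tau,\tau].$$
The entry $Z_\beta(x,y)/\pi_y$ is the average of these sums with weights $(1-\beta)\beta^{k-1}$. Finally, $|Z_\beta v(x)|\le\tau\,\pi|v|\le\tau\|v\|$ for every vector $v$.

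(b) The column $Z_\beta(\cdot,y)$ has mean zero under $\pi$. It is largest at $y$, because the expected discounted number of visits to $y$ is largest when starting from $y$. So $Z_\beta(y,y)\ge0$, and $z=Z_\gamma(\cdot,y)$ satisfies $\pi|z|\le2z(y)$. Now use the resolvent identity $Z_\gamma-Z_{\gamma'}=(\gamma-\gamma')Z_{\gamma'}PZ_\gamma$ and the bound $|Z_{\gamma'}Pz(y)|\le\tau\,\pi|Pz|\le\tau\,\pi|z|$.

(c) We may assume $\delta k\ge8\tau$, since otherwise the claim is trivial. A visit at time $0$ then changes the count by at most $1\le\delta k\pi_y/8$, so we may ignore it.

Let $X$ be the first positive time at $y$. We have $X^p\le p\sum_{t<X}(X-t)^{p-1}$. The Markov property and induction give $E_xX^p\le p!\,\tau^{p-1}E_xX$. The time $S_N$ of the $N$th visit is a sum of $N$ independent variables of this type, and $|ES_N-N/\pi_y|\le\tau$. Bernstein's inequality under moment conditions (Boucheron et al., 2013, Section 2.8) gives
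$$\Pr\big(|S_N-ES_N|\ge a\big)\le2\exp\Big(-\frac{a^2}{4\tau ES_N+2\tau a}\Big).$$
Apply this with $N=\lceil(1\pm\delta)k\pi_y\rceil$ and $a=\delta k/2$. ∎

The next lemma bounds the noise of returns, including overlapping returns taken from one trajectory. In it, stopped returns are defined by (6) with $\gamma'=\gamma$.

**Lemma 2.** *Fix $U$ and $\lambda$, and let $e=U-V$.*

*(a) If $s_0\sim\pi$, the $\lambda$-return satisfies $E(Y-U(s_0))^2\le4\big(\ell\bar\sigma^2+f^{(\lambda)}(e)\big)$.*

*(b) Suppose that $r_t=b(s_t)$. The stopped return has conditional mean $\mathcal T_\lambda U$. If $s_0\sim\pi$, it satisfies $E(Y-U(s_0))^2\le4\big(\ell f(V)+f^{(\lambda)}(e)\big)$.*

*(c) For either return, the average over the first $N$ visits to $s$ has mean $\mathcal T_\lambda U(s)$ and variance at most $2(\ell+\tau)\pi_s{\rm Var}_s(Y)/N$.*

*Proof.* (a) Put $p_t=(\gamma-\beta)\beta^{t-1}$. Then $\sum_{t\ge1}p_t\le1$ and $\sum_{t\ge1}p_tP^t=M_\lambda$. Moreover,
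$$Y-U(s_0)=\sum_{t\ge0}\beta^t\xi_t+\Big[\sum_{t\ge1}p_te(s_t)-e(s_0)\Big].$$
The first sum has second moment at most $\ell\bar\sigma^2$. Expanding the square shows that the bracket has second moment at most $2\|e\|^2-2\langle e,M_\lambda e\rangle=2f^{(\lambda)}(e)$.

(b) We have $\omega=\ell(\gamma-\beta)\in[0,1]$ and $\omega\Pr(d=t)=p_t$. So the conditional mean is $(I-\beta P)^{-1}b+M_\lambda U=\mathcal T_\lambda U$.

Let $\chi_t=\omega$ if the coin after transition $t$ signals a stop, and $\chi_t=1$ otherwise. Then $E\chi_t=\gamma$. Since $b=V-\gamma PV$,
$$Y-U(s_0)=\sum_{t<d}\big(\chi_tV(s_{t+1})-\gamma PV(s_t)\big)+\big[\omega e(s_d)-e(s_0)\big].$$
The summands are martingale differences. The event $\{t<d\}$ depends only on earlier coins and has probability $\beta^t$. By (1), the sum has second moment at most $\ell(\|V\|^2-\|\gamma PV\|^2)\le2\ell f(V)$. The bracket has second moment at most $2f^{(\lambda)}(e)$, as in (a).

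(c) Let $Y_i$ be the return of the $i$th visit, made at time $t_i$. By the strong Markov property, $Y_i$ is independent of the history up to $t_i$ and has the law of a return from $s$.

For $i<j$ we can write $Y_i=X+X'Y_j$, where $X$ and $X'$ are determined by the history up to $t_j$. For the $\lambda$-return, $X'=\beta^{t_j-t_i}$. For the stopped return, $X'$ is the indicator that no stop occurs in $(t_i,t_j]$. In both cases $EX'=p^{j-i}$, where $p=E\beta^{t_2-t_1}$. Hence ${\rm Cov}(Y_i,Y_j)=p^{j-i}{\rm Var}_s(Y)$, and the average has variance at most $2{\rm Var}_s(Y)/((1-p)N)$. By Lemma 1(a),
$$\frac1{1-p}=\sum_{t\ge0}\beta^tP^t(s,s)=\ell\pi_s+Z_\beta(s,s)\le(\ell+\tau)\pi_s .\qquad∎$$

## Appendix B. Proofs of Theorem 2 and Corollary 2

We fix $c_0$ small, and then take the constant in the condition on $T$ large. This ensures
$$204\,\tau\le\Lambda\le m,\qquad\tau\le\epsilon T,\qquad\tau T/m^2\le\epsilon^2.\tag{7}$$
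Let $\mathcal G_0$ be the event that $\hat\pi_s\in(1\pm\epsilon)\pi_s$ for all $s$. Until we account for the budget, we condition on an outcome of Step 1 in $\mathcal G_0$ and run Steps 2–4 on an infinite trajectory. Every pass begins at a stopping time, so the lemmas above apply conditionally on the past.

Let $L'$, $Z'$, $H'$, $F$ and $F_0$ be the analogues of $L$, $Z$, $H$, $f$ and $f_0$ for the discount factor $\gamma'$. Then $H'\le\Lambda$ and $\gamma-\gamma'\le\min\{1/\Lambda,1/H'\}$. We also have
$$\tfrac12f_0(x)\le F_0(x)\le2\|x^\circ\|^2\le4\tau^2f_0(x).\tag{8}$$
The first inequality holds because $\gamma/2\le\gamma'\le\gamma$. The last follows from $x^\circ=ZLx^\circ$, Lemma 1(a) and (1).

**The routine Solve.** Fix $b$, and let $x=L'^{-1}b$ and $\hat x={\rm Solve}(b)$. In each round, $N_s\ge m\pi_s/2$ and $\ell+\tau\le2\Lambda$. By Lemma 2(b,c) with discount factor $\gamma'$, condition (3) holds with
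$$\alpha^2=32\Lambda/m\le32c_0/q^2,\qquad\nu^2=F(x),\qquad\zeta=0 .$$
The cycle has $J\le q$ and initial error $F(x)$. For $c_0$ small enough, Theorem 1(b) gives
$$EF(\hat x-x)\le10^{-3}F(x).\tag{9}$$

**A pass of TD errors.** Fix $U$, let $e=U-V$, and consider a pass with $N_s\ge k\pi_s$ for all $s$. Its result is
$$b=-Le+\bar\xi+w .$$
Here $\bar\xi(s)$ and $w(s)$ are the averages of $\xi_t$ and of $\gamma(e(s_{t+1})-Pe(s_t))$ over the marked visits to $s$.

Whether a visit is marked is known before the next transition. So each of these two vectors has centered, uncorrelated coordinates. Their variances are $\sigma^2(s)/N_s$ and ${\rm Var}_s(\gamma e(s_1))/N_s$ respectively. For any random vector $v$ with centered, uncorrelated coordinates,
$$Ef(Zv)=E\langle Zv,v\rangle=\sum_s\pi_sZ(s,s)\,Ev(s)^2,\tag{10}$$
and likewise for $F$ and $Z'$. By Lemma 1, both $Z(s,s)$ and $Z'(s,s)$ lie in $[0,\tau\pi_s]$, and $Z'(s,s)\le3Z(s,s)$. Together with (1), this gives
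$$Ef(Z\bar\xi)\le\frac{\mathcal K}k,\qquad EF(Z'\bar\xi)\le\frac{3\mathcal K}k,\qquad\max\{Ef(Zw),EF(Z'w)\}\le\frac{2\tau f_0(e)}k.\tag{11}$$

**Centering.** Fix $b$ and let $y=Z'b$, so that $b^\circ=L'y$. Index time from the end of the random wait. Then
$$\Lambda(\bar b-\pi b)=\frac1{H'}\sum_{t<\Lambda}y(s_t)+\gamma'\big(y(s_0)-y(s_\Lambda)\big)+\sum_{t<\Lambda}\gamma'\big(y(s_{t+1})-Py(s_t)\big).$$
Suppose first that $s_0\sim\pi$. The last sum is a martingale, and $\|y\|^2\le H'F(y)$. By (1), the root mean square of $\bar b-\pi b$ is at most
$$\frac{\|y\|}{H'}+\frac{2\|y\|}\Lambda+\sqrt{\frac{2F(y)}\Lambda}\le(3+\sqrt2)\sqrt{\frac{F(y)}{H'}} .$$
By Lemma 1(a), the actual law of the state after the wait is at most $(1+\tau/\Lambda)\pi\le2\pi$. Hence $E(\bar b-\pi b)^2\le40F(y)/H'$. The vector $x=L'^{-1}(b-\bar b\mathbf 1)$ equals $y+H'(\pi b-\bar b)\mathbf 1$, so
$$x^\circ=y,\qquad EF(x)\le41F(y).\tag{12}$$

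**The routine Refine.** We now combine these three estimates.

**Lemma 3.** *For any reward process with value function $V$ and constant $\mathcal K$, the output $U$ of Refine satisfies $Ef_0(U-V)\le144\,\mathcal K/m+T^{-14}f_0(V)$.*

*Proof.* Consider one repetition, conditionally on its initial error $e$, and let $e^+$ be the new error. Put $y=Z'b$ and $a=e^\circ+y$. With $x$ as in (12) and $\hat x$ the result of Solve,
$$(e^+)^\circ=a+(\hat x-x)^\circ .$$
Since $L'-L=(\gamma-\gamma')P$,
$$a=(\gamma-\gamma')Z'Pe^\circ+Z'(\bar\xi+w).$$
The value of $F$ on the first term is
$$(\gamma-\gamma')^2\langle Z'Pe^\circ,Pe^\circ\rangle\le\frac{\tau\|e^\circ\|^2}{\Lambda H'}\le\frac\tau\Lambda F_0(e).$$
The second term has mean zero. By (11) with $k=m/2$, and by (8),
$$EF(a)\le\frac\tau\Lambda F_0(e)+\frac{12\mathcal K+8\tau f_0(e)}m\le\frac{17\tau}\Lambda F_0(e)+\frac{12\mathcal K}m .$$
By (9) and (12), $EF(\hat x-x)\le0.041\,EF(y)\le0.082\big(EF(a)+F_0(e)\big)$. Using (7),
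$$EF_0(e^+)\le2EF(a)+2EF(\hat x-x)\le3EF(a)+\tfrac14F_0(e)\le\tfrac12F_0(e)+\frac{36\mathcal K}m .$$
After $16q$ repetitions, $EF_0(U-V)\le72\mathcal K/m+T^{-16}F_0(V)$. The lemma follows from (8) and $8\tau^2\le T^2$. ∎

**Steps 2–4.** Let $e$ be the error after Step 2. By Lemma 3,
$$Ef_0(e)\le B:=144\,\mathcal K/m+T^{-14}f_0(V).$$
Step 3 returns $b=-Le+\bar\xi+w$, and (11) applies with $k=(1-9\epsilon)T$.

The reward $b(s_t)$ has value function $x=L^{-1}b$. We have $x^\circ=-e^\circ+Z\bar\xi+Zw$, so $Ef_0(x)\le CB$. The true TD errors for this reward have variances ${\rm Var}_s(\gamma x(s_1))$. By (1), its constant $\mathcal K$ is therefore at most $2\tau f_0(x)$. Applying Lemma 3 conditionally on $b$, the result $\hat x$ of Refine in Step 4 satisfies $Ef_0(\hat x-x)\le C\tau B/m$.

The estimate $U$ after Step 4 thus has
$$(U-V)^\circ=Z\bar\xi+\rho,\qquad\rho=Zw+(\hat x-x)^\circ,$$
where
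$$Ef(Z\bar\xi)\le\frac{\mathcal K}{(1-9\epsilon)T},\qquad Ef(\rho)\le\frac{C\tau\mathcal K}{m^2}+\frac{Cf_0(V)}{T^{14}}.\tag{13}$$
Now use $f(u+v)\le(1+\epsilon)f(u)+(2/\epsilon)f(v)$ and the last inequality in (7). This gives
$$Ef_0(U-V)\le(1+C\epsilon)\,\mathcal K/T+T^{-12}f_0(V).\tag{14}$$

**The budget.** Let $\mathcal G$ be the event that $\mathcal G_0$ holds and that:

1. every pass of size $m$ takes at most $5m$ steps;
2. Step 3 takes at most $(1-4\epsilon)T$ steps;
3. $T'\le T$;
4. at both times $k=\lceil(1-\epsilon)T\rceil$ and $k=T$, the visit count of each state $s$ lies in $(1\pm\epsilon)k\pi_s$.

On $\mathcal G_0$, a pass of size $m$ has $N_s\le2m\pi_s$. By Lemma 1(c), its marks are completed within $4m$ steps, except with probability $Cne^{-cm/\tau}$. A stop follows within $m$ more steps, except with probability $e^{-m/\Lambda}$. In Step 3 we have $N_s\le(1-6\epsilon)T\pi_s$. By Lemma 1(c), the event $\mathcal G_0$ and items 2–4 therefore contribute a failure probability of at most $Cne^{-c\epsilon^3T/\tau}$.

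There are at most $Cq^2$ passes, and $n\le T$. A union bound gives $\Pr(\mathcal G)\ge1-T^{-10}$. On $\mathcal G$, Steps 2 and 4 take at most $Cq^2m\le\epsilon T/2$ transitions, for $c_0$ small. So Steps 1–4 end before time $(1-\epsilon)T$, and the algorithm finishes within its budget. Step 5 adds only a constant vector, so (14) proves the first bound of Theorem 2.

**The mean.** Work on $\mathcal G$. Let $e=\hat V-V$, and let $\tilde\pi$ be the empirical distribution of $s_0,\dots,s_{T'-1}$. Because $s_{T'}=s_0$,
$$\sum_{t<T'}\xi_t=\sum_{t<T'}\big(r_t-(1-\gamma)V(s_t)\big).$$
Step 5 is chosen so that the right side vanishes when $V$ is replaced by $\hat V$. Hence $\tilde\pi e=(H/T')\sum_{t<T'}\xi_t$.

Item 4 implies $\tilde\pi_s\in(1\pm3\epsilon)\pi_s$, so $|\tilde\pi e-\pi e|\le3\epsilon\|e^\circ\|$. Consequently,
$$(1-\gamma)(\pi e)^2\le\frac{(1+C\epsilon)H}{T^2}\Big(\sum_{t<\min\{T',T\}}\xi_t\Big)^2+C\epsilon f_0(e).$$
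Since $T'$ is a stopping time, the squared sum has expectation at most $\sum_{t<T}E\sigma^2(s_t)$. This is at most $(T+\tau)\bar\sigma^2$ by Lemma 1(a). Adding (14) proves the second bound of Theorem 2. ∎

*Proof of Corollary 2.* The coordinates of $\bar\xi$ are uncorrelated, so
$$E\|Z\bar\xi\|^2\le\frac1{(1-9\epsilon)T}\sum_s\frac{\sigma^2(s)}{\pi_s}\|Z(\cdot,s)\|^2 .$$
Since $\pi\rho=0$, we have $\|\rho\|^2\le\min\{H,r(P)/\gamma\}f(\rho)$. Combine these two bounds with (13) and $\|Z\bar\xi+\rho\|^2\le(1+\epsilon)\|Z\bar\xi\|^2+(2/\epsilon)\|\rho\|^2$. ∎

## Appendix C. Proof of Theorem 3

**Part (a).** We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose that the log-likelihood ratio of instance $h$ to instance $0$ is $h^T\Delta_T-\frac12h^T\mathcal Ih+o_P(1)$, where $\mathcal I$ is positive definite and $\Delta_T$ converges in law to $N(0,\mathcal I)$. Suppose also that $\sqrt T(V_h-V)\to Ah$ for a matrix $A$. Let $\Psi\ge0$ be continuous, with symmetric convex sublevel sets. Then
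$$\sup_{S\ \rm finite}\liminf_{T\to\infty}\max_{h\in S}E_h\Psi\big(\sqrt T(\hat V_T-V_h)\big)\ge E\Psi(G),\qquad G\sim N(0,A\mathcal I^{-1}A^T).$$

Coordinates of $h$ with $\sigma(s)=0$ have no effect, and we discard them. Our log-likelihood ratio is $\sum_{t<T}\log(1+h_{s_t}\xi_t/\sqrt T)$. The $\xi_t$ are bounded. So Taylor expansion, the ergodic theorem and the martingale central limit theorem give the required form, with $\mathcal I={\rm diag}(\pi_s\sigma^2(s))$.

In instance $h$, the Bellman residual of $V$ at $s$ is $h_s\sigma^2(s)/\sqrt T$. Therefore $A=L^{-1}{\rm diag}(\sigma^2(s))$. It follows that $G=L^{-1}g$, where the $g(s)\sim N(0,\sigma^2(s)/\pi_s)$ are independent. By (10),
$$Ef_0(G)=\mathcal K,\qquad Ef(G)=\mathcal K+H\,E(\pi g)^2=\mathcal K+H\bar\sigma^2 .$$
Take $\Psi=\min\{B,f_0\}$ or $\Psi=\min\{B,f\}$, and let $B\to\infty$. The same argument applies to the loss $\|x^\circ\|^2$, and $E\|G^\circ\|^2$ is the sum in Corollary 2.

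**Part (b).** Let $T_y=\min\{t\ge0:s_t=y\}$. Choose $x\ne y$ attaining $\tau_0=\max_{x,y}E_xT_y$, and note that $\tau_0\ge\tau-1$. The Markov property gives $\tau_0\le T+\tau_0\Pr_x(T_y>T)$. So $\Pr_x(T_y>T)\ge1/2$.

Start the chain at $x$, and consider the rewards $r_t=0$ and $r_t=\mathbf 1_y(s_t)-\gamma\mathbf 1_y(s_{t+1})$. Their value functions are $0$ and $\mathbf 1_y$, and $\xi_t=0$ in both cases. On the event $\{T_y>T\}$ they produce the same data. By the triangle inequality for $\sqrt{f_0}$, any output has error at least $f_0(\mathbf 1_y)/4>0$ for at least one of them. For one of the two rewards, this happens with probability at least $1/4$. ∎

## Appendix D. Proof of Proposition 1

**The instance.** Let $\psi(s)$ be the sign of $s$. Let $W$ be the space of functions with mean zero on each of the two halves, and let $\Pi$ be the orthogonal projection onto $W$. The matrix $P$ is symmetric, vanishes on $W$, and satisfies $P\psi=(1-2/k)\psi$. Hence
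$$V=v\psi,\qquad v=\frac1{1-\gamma(1-2/k)}\in\Big[\frac k{10},\frac k8\Big],\qquad f(V)=f_0(V)=v .$$
Also $\sigma^2(s)\le k+4v^2/k\le2k$. The mean hitting time of a state is $2k$ from its own half and $3k-2$ from the other half, so $\tau\le3k$.

**Annealed $\lambda$.** Use $N$ visits per state in each phase. By Lemma 2(a,c), condition (3) holds with $\alpha^2=16/N$, $\nu^2=\bar\sigma^2\le20v$ and $\zeta=0$. Theorem 1(b) gives the required accuracy with $N=CJ^2$. The cost is $O(kJ^3)$.

**Constant $\lambda$.** The errors $\eta_i=\bar Y^i-\mathcal T_\lambda U^{i-1}$ are martingale differences. Unrolling the recursion gives
$$\hat V-V=-Q_0(M_\lambda)V+\sum_{i\ge1}Q_i(M_\lambda)\eta_i$$
for deterministic polynomials $Q_i$. The polynomial $Q_0(\mu)$ is a convex combination of the products $\prod_{i\le j}(1-a_i(1-\mu))$, so it is nondecreasing on $[0,1]$. Telescoping gives $\sum_{i\ge1}Q_i(0)=1-Q_0(0)$.

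The matrix $M_\lambda$ vanishes on $W$. Moreover $M_\lambda\psi=\mu\psi$, where $\mu\in[0,1]$ and $1-\mu\le\ell/v\le10\ell/k$. Splitting $f_0$ over the eigenspaces of $P$,
$$Ef_0(\hat V-V)\ge Q_0(\mu)^2\,v+\sum_{i\ge1}Q_i(0)^2\,E\|\Pi\eta_i\|^2.\tag{15}$$
Suppose that the left side is at most $v/4$. Then $Q_0(\mu)\le1/2$, which requires at least $k/(20\ell)$ phases. Therefore
$$T\ge\frac{k^2}{10\,\ell}.\tag{16}$$
By monotonicity, it also follows that $\sum_{i\ge1}Q_i(0)\ge1/2$.

Next, condition on $U^{i-1}$ and on the states visited in phase $i$. Then $\eta_i$ is a fixed vector plus $(\sqrt k/N_i)\sum_tg_tz_t$. Here $z_t(s)$ is the sum of $\beta^{t-u}$ over the marked visits $u\le t$ to $s$. Keeping only the diagonal terms of the square,
$$\sum_t\|z_t\|^2\ge\frac{N_i}{1-\beta^2}\ge\frac{N_i\ell}2 .$$
Write $|z_t|_1=\sum_sz_t(s)$. We have $|z_t|_1\le\ell\le k/8$ and $\sum_t|z_t|_1=2kN_i\ell$. Hence
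$$\sum_t\|(I-\Pi)z_t\|^2\le\sum_t\frac{|z_t|_1^2}{2k^2}\le\frac{N_i\ell}8 .$$
It follows that $E\|\Pi\eta_i\|^2\ge3k\ell/(8N_i)$.

By Cauchy–Schwarz, $\sum_{i\ge1}Q_i(0)^2/N_i\ge k/(2T)$. So (15) gives $3k^2\ell/(16T)\le v/4\le k/32$, that is,
$$T\ge6k\ell.\tag{17}$$
Multiplying (16) and (17) gives $T\ge k^{3/2}/2$. The claim for $\lambda=0$ is (16) with $\ell=1$, and the claim for $\lambda=1$ follows from (17) with $\ell=k/8$. ∎
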